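# The Cost of Range Pinning in Unitary-Input Data Re-Uploading: Mean-Square Universality and Sharp Qubit Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A unitary-input re-uploading circuit queries an unknown $U\in\mathrm U(N)$ between trainable gates, with no ancillas or inverse queries, and outputs one Born probability. Yaghubi Rad and Dunjko showed that at every positive depth this output takes all values in $[0,1]$, which rules out uniform universality. We ask how small a set of inputs, in Haar measure, can absorb this range pinning, and prove three main results. First, for every $N\ge2$, a depth-$L$ output lies in any given subinterval of $[0,1]$ on a set of measure $\Omega(L^{-(2N-2)})$. Second, this exponent is attained for $N=2$: at fixed accuracy, the least depth of a circuit that approximates a scalar on all but a fraction $\delta$ of inputs is $\Theta(\delta^{-1/2})$. This is also the query complexity of inverting a qubit gate without ancillas with failure probability $\delta$, where the best earlier bound was $O(\delta^{-1})$. Third, the model is universal in mean square for center-invariant $[0,1]$-valued targets in every dimension. For $N=2$, every smooth such target with values in $(0,1)$ has optimal root-mean-square error $L^{-1+o(1)}$ at depth at most $L$. For $N\ge3$ our upper and lower bounds are polynomial but do not match.

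## Problem and model

The obstruction to universality found in [1] is topological. A circuit, viewed as a map from $\mathrm U(N)$ to itself, has nonzero degree and is therefore onto, as in the theorem of Gerstenhaber and Rothaus [2]. Every circuit thus accepts some input with certainty and rejects another with certainty. Learning, however, is usually judged by an average loss, which depends on how many such inputs there are.

**Definition 1.** Let $N\ge2$. A *word* of depth $L$ and its *output* are

$$V(U)=W_LU\cdots W_1UW_0,\qquad f_{L,W}(U)=|\langle0|V(U)|0\rangle|^2, \tag{1}$$

with gates $W\in\mathrm U(N)^{L+1}$. Let $\mathcal H_{\le L}$ be the set of outputs of depths $1,\dots,L$. A *target* is a function $f:\mathrm U(N)\to[0,1]$ with $f(zU)=f(U)$ for $|z|=1$. With $\mu$ the Haar probability measure, put

$$\Delta_L(f,\varepsilon)=\inf_{h\in\mathcal H_{\le L}}\mu\{|h-f|>\varepsilon\},\qquad \mathcal E_{L,p}(f)=\inf_{h\in\mathcal H_{\le L}}\|h-f\|_{L^p(\mu)} .$$

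Write $\operatorname{dist}(V)=\min_{|z|=1}\|V-zI\|$, in operator norm. An *$(\varepsilon,\delta)$-echo* is a word of positive depth with $\mu\{\operatorname{dist}(V(U))>\varepsilon\}\le\delta$.

Echoes are equivalent to ancilla-free inverters. After conjugating an echo we may assume $W_0=I$. For Haar-random $g$, the word $V(gU)U^{-1}$ then has depth $L-1$. For every fixed $U$ it is within $\varepsilon$ of $U^{-1}$, up to phase, with probability at least $1-\delta$. Conversely, averaging over $U$ extracts an echo from any random word with this guarantee.

With ancillas, four queries invert a qubit gate exactly [3]. Without them, the dependence on $\delta$ has been open since Bergli and Glazman [4] studied spin echoes in a field of unknown direction. They observed numerically a failure rate near $L^{-0.8}$ and asked whether this exponent is inherent. Sardharwalla, Cubitt, Harrow and Linden [5] proved that depth $O(\delta^{-5}\log^2(1/\varepsilon))$ suffices for a qubit. The strongest result we know is Chen's [6, Theorem 1(b)], which gives an $(\varepsilon,\delta)$-echo on $\mathrm U(N)$ of depth

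$$N\,\lceil 2N(N-1)/\delta\rceil\,\lceil\log_2(8/\varepsilon)\rceil . \tag{2}$$

Chen also uses a winding number to show that every word fails somewhere, and proves that the order $\log(1/\varepsilon)$ is necessary at fixed $\delta$. For inputs near the identity, he obtains uniform approximation and Grover-type amplification from forward queries. Qualitative density in mean square is a short step from those results. Our contribution is the rate: a polynomial lower bound in $1/\delta$, and a qubit construction that meets it.

## Quantitative range pinning

A circuit covers its range with multiplicity proportional to $L$, while its derivative is at most $L$. Comparing the two gives a bound on measure.

**Theorem 2 (Mass of the pinned range).** *Let $N\ge2$, and let $V$ be a word of depth $L\ge1$ with output $f_{L,W}$.*

1. *There is $c_N>0$, with $c_2=1$, such that for every Borel set $A\subseteq[0,1]$,*
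$$\mu\{f_{L,W}\in A\}\ \ge\ c_N\,L^{-(2N-2)}\,\mu\{|U_{00}|^2\in A\}. \tag{3}$$
2. *For $0<\varepsilon<1$ there is $c_{N,\varepsilon}>0$, with $c_{2,\varepsilon}=1-\varepsilon^2$, such that*
$$\mu\{\operatorname{dist}(V(U))>\varepsilon\}\ \ge\ c_{N,\varepsilon}\,L^{-2}. \tag{4}$$

*Proof.* Let $\iota:S^k\to\mathrm U(N)$ be smooth, with derivative bounded by $\Lambda$ in operator norm. For $g\in\mathrm U(N)$ put $\Phi_g(x)=V(g\iota(x))$. Its derivative is bounded by $L\Lambda$. Deforming $g$ and the gates to $I$ shows that $\Phi_g$ is homotopic to the pointwise power $\iota^L$, which represents $L[\iota]$ in $\pi_k(\mathrm U(N))$.

For part 1, take $k=2N-1$. The group $\pi_{2N-2}(\mathrm U(N-1))$ is finite [7]. By the exact sequence of the fibration $\mathrm U(N)\to S^k$, we can therefore choose $\iota$ so that $x\mapsto\iota(x)|0\rangle$ has degree $n_0\ge1$. For $N=2$, the identification $S^3=\mathrm{SU}(2)$ gives $n_0=\Lambda=1$.

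The map $\Psi_g(x)=\Phi_g(x)|0\rangle$ has degree $Ln_0$. With $\sigma$ the uniform probability measure on $S^k$, every Borel set $B\subseteq S^k$ satisfies

$$Ln_0\,\sigma(B)=\int_{\Psi_g^{-1}(B)}\operatorname{Jac}\Psi_g\,d\sigma\ \le\ (L\Lambda)^{k}\,\sigma(\Psi_g^{-1}(B)).$$

Take $B=\{\psi:|\langle0|\psi\rangle|^2\in A\}$ and average over $g$. Since $g\iota(x)$ is Haar distributed, this gives (3) with $c_N=n_0\Lambda^{-k}$.

For part 2, let $\iota$ be the standard embedding of $\mathrm{SU}(2)$. The closed form $\omega=\operatorname{tr}(V^{-1}dV)^3$ on $\mathrm U(N)$ has $\int\iota^*\omega\neq0$. The open set $\{\operatorname{dist}<1\}$ deformation retracts onto the circle of scalars, by moving the eigenangles to their mean, so $\omega$ is exact there. Subtracting the differential of a cut-off primitive gives a cohomologous form $\omega'$ that vanishes on $\{\operatorname{dist}\le\varepsilon\}$. Then

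$$L\Big|\int\iota^*\omega\Big|=\Big|\int\Phi_g^*\omega'\Big|\le C_{N,\varepsilon}L^3\,\sigma\{x:\operatorname{dist}(\Phi_g(x))>\varepsilon\},$$

and averaging over $g$ gives (4). For $N=2$ the stated constant follows from (3), because $\operatorname{dist}(V)\ge\sqrt{1-f_{L,W}}$ and $|U_{00}|^2$ is uniform on $[0,1]$. $\square$

## Optimal echoes for a qubit

**Theorem 3 (Quadratically shorter echoes).** *Let $N=2$. There is an absolute constant $C$ such that, for all $0<\varepsilon,\delta<1$, there is an $(\varepsilon,\delta)$-echo of depth at most*

$$C\,\delta^{-1/2}\log(2/\varepsilon). \tag{5}$$

*Hence, at fixed $\varepsilon\in(0,1)$, the least depth of an $(\varepsilon,\delta)$-echo is $\Theta(\delta^{-1/2})$.*

The construction uses two long words, each accurate on about half of the inputs. A symmetry forces each word to be orthogonal to a known direction even where it is inaccurate. We arrange for the other word to supply that direction there, so that their product is nearly traceless. The square of a traceless qubit unitary is a scalar. We do not optimize constants.

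Global phases are irrelevant, so we take $U\in\mathrm{SU}(2)$ and use unit quaternions:

$$U=\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}=a+bj,\qquad jz=\bar zj\quad(z\in\mathbb C).$$

The quaternion norm is the operator norm, $\operatorname{Re}=\frac12\operatorname{tr}$, and $|a|^2$ is uniform on $[0,1]$. For $ab\ne0$ put

$$\alpha=a/|a|,\qquad \beta=b/|b|,\qquad J=J(U)=i\beta j .$$

A *phase word* is a word whose gates are all of the form $e^{i\phi}$, that is, diagonal. Its reversal $Q^{\rm rev}$ has the same factors in the opposite order.

The first lemma is known. It is the trace formula of [8] and the qubit case of the sweep in [6].

**Lemma 1 (Sweep).** *Let $C_T=(e^{i\pi/T}U)(e^{2i\pi/T}U)\cdots(e^{i\pi}U)$. The phase word $E_T=-C_T^2$, of depth $2T$, satisfies $|E_T(U)-1|\le2|a|^T$.*

*Proof.* The function $F(\chi)=\operatorname{Re}C_T(e^{i\chi}U)$ is a real trigonometric polynomial of degree at most $T$. Adding $\pi/T$ to $\chi$ permutes the factors cyclically and changes one sign, so $F(\chi+\pi/T)=-F(\chi)$. Only the frequencies $\pm T$ can therefore occur. In matrix form, one reads off that their coefficients have modulus $|a|^T/2$. Thus $|C_T^2+1|=2|\operatorname{Re}C_T|\le2|a|^T$. $\square$

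The next lemma is the reversal symmetry familiar from symmetric quantum signal processing [9]. It holds exactly, at every depth.

**Lemma 2 (Palindromes).** *Let $ab\neq0$ and let $Q$ be a phase word. Then $Q^{\rm rev}=JQ^{-1}J^{-1}$. Moreover, $Y=Q^{\rm rev}UQ$ satisfies*

$$J^{-1}Y=Q^{-1}mQ,\qquad \operatorname{Re}(JY)=0, \tag{6}$$

*where $m=J^{-1}U=|b|\,i-i\bar a\beta j$ is an imaginary unit quaternion.*

*Proof.* The imaginary unit $J$ anticommutes with $i$ and with $\beta j$. Conjugation by $J$ therefore inverts both $e^{i\phi}$ and $U$, which gives the first identity. Substituting it into $Y$ gives $J^{-1}Y=Q^{-1}mQ$. This quaternion is imaginary, and $J^{-1}=-J$. $\square$

By (6), prescribing $Y$ only requires $Q$ to rotate one axis onto another. This can be done adiabatically, so that errors in the individual steps do not add up. We use the following elementary version of the discrete adiabatic theorem (compare [10]).

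**Lemma 3 (Adiabatic transport).** *Let $n\ge1$ be an integer and $A:[0,n]\to\mathrm{SU}(2)$ be smooth, with $u=\operatorname{Im}A$ nowhere zero. Put $\nu=u/|u|$ and $P=A(n-1)\cdots A(0)$. Then*

$$|P\nu(0)P^{-1}-\nu(n)|\le\max_t\frac{|\dot A|}{|u|^2}+6\int_0^n\Big(\frac{|\ddot A|}{|u|^2}+\frac{|\dot A|^2}{|u|^3}\Big)dt. \tag{7}$$

*Proof.* Set $w=(A^2-1)^{-1}\dot\nu=\frac12u^{-1}A^{-1}\dot\nu$. Both $\dot\nu$ and $w$ are imaginary and orthogonal to $\nu$. On such vectors, conjugation by $A$ equals left multiplication by $A^2$. Hence

$$A(\nu+w)A^{-1}=\nu+w+\dot\nu .$$

At time $t$, the right side differs from $(\nu+w)(t+1)$ by at most $\int_t^{t+1}(|\ddot\nu|+|\dot w|)$. Conjugation is an isometry, so the left side of (7) is at most

$$|w(0)|+|w(n)|+\int_0^n(|\ddot\nu|+|\dot w|)\,dt .$$

Differentiating and using $|u|\le1$ gives

$$|\dot\nu|\le\frac{|\dot A|}{|u|},\quad |w|\le\frac{|\dot A|}{2|u|^2},\quad |\ddot\nu|\le\frac{|\ddot A|}{|u|}+\frac{3|\dot A|^2}{|u|^2},\quad |\dot w|\le\frac{|\ddot A|}{2|u|^2}+\frac{5|\dot A|^2}{2|u|^3}.$$

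These bounds imply (7). $\square$

**Lemma 4 (Extracting the phase of an entry).** *For $0<\kappa\le1/\sqrt2$ there are phase words $Y$ and $Y'$ of depth $O(1/\kappa)$, each of the form $Q^{\rm rev}UQ$, such that*

$$|Y+i\alpha|\le\tfrac1{10},\qquad |Y'+i\bar\alpha|\le\tfrac1{10}\qquad\text{whenever }\kappa\le|a|\le1/\sqrt2. \tag{8}$$

*Proof.* Fix such an input, and write $r=|a|$, $s=|b|$ and $\eta=1/100$.

*Step 1: an inverse of constant depth.* The word $E_{30}$ ends in $U$, so $S=E_{30}U^{-1}$ is a phase word. By Lemmas 1 and 2,

$$|S^{\rm rev}-U^{-1}|=|S-U^{-1}|\le2r^{30}\le\eta^2r. \tag{9}$$

*Step 2: a path of short words.* For $0\le\phi\le\phi_*:=\arccos\eta$ and $\gamma=\pi/2-\phi$, define

$$A_\phi=e^{i\gamma}Se^{-i\gamma}U,\qquad A^0_\phi=e^{i\gamma}U^{-1}e^{-i\gamma}U .$$

The first is a phase word of depth $60$, and the second is its idealization. Let $v=\bar\alpha\beta j$. The imaginary quaternions $i,v,iv$ are orthonormal, and direct multiplication gives

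$$m=si-r\,iv,\qquad Jv=-i\alpha,\qquad U^{-1}iU=(r^2-s^2)\,i+2rs\,iv .$$

Expanding $A^0_\phi=(\cos\gamma+i\sin\gamma)(\cos\gamma-U^{-1}iU\sin\gamma)$ now yields

$$u^0:=\operatorname{Im}A^0_\phi=2s\cos\phi\,\big(\sin\phi\;m+r\cos\phi\;v\big). \tag{10}$$

Since $m\perp v$ and $2s\ge1$, we have $|u^0|\ge\eta\max(\sin\phi,r)$. The direction of $u^0$ is $v$ at $\phi=0$, and it is within $\eta$ of $m$ at $\phi=\phi_*$.

Let $u=\operatorname{Im}A_\phi$ and $\nu_\phi=u/|u|$. By (9), $|u-u^0|\le\eta|u^0|$, so the two directions differ by at most $2\eta$. Consequently

$$|u|\ge\tfrac{\eta}{3}(\phi+\kappa),\qquad |\nu_0-v|\le2\eta,\qquad|\nu_{\phi_*}-m|\le3\eta. \tag{11}$$

*Step 3: the schedule.* As in adiabatic search [11, 12], we move slowly where the gap $|u|$ can be small. For $0\le t\le n$ set

$$\phi(t)=\rho(t)-\kappa,\qquad \rho(t)=\big(\kappa^{-1/2}-\lambda t/n\big)^{-2},\qquad \lambda=\kappa^{-1/2}-(\kappa+\phi_*)^{-1/2}.$$

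Then $\phi$ runs from $0$ to $\phi_*$, independently of $U$. Also $\kappa\le\rho\le3$ and $\lambda^2\le1/\kappa$, and

$$\dot\rho=2(\lambda/n)\rho^{3/2},\qquad \ddot\rho=6(\lambda/n)^2\rho^2 .$$

The path $A(t)=A_{\phi(t)}$ satisfies $|\dot A|\le2\dot\rho$, $|\ddot A|\le2\ddot\rho+4\dot\rho^2$ and $|u|\ge\eta\rho/3$. The integrand in (7) is therefore $O(\lambda^2/n^2)$, and the first term is $O(\lambda\kappa^{-1/2}/n)$, with absolute constants. So the right side of (7) is $O(1/(\kappa n))$.

Choose $n=O(1/\kappa)$ so that this bound is at most $\eta$. By (11), the phase word $P=A(n-1)\cdots A(0)$ satisfies $|PvP^{-1}-m|\le6\eta$.

*Step 4: the two palindromes.* Put $Y=P^{\rm rev}UP$. By (6),

$$|Y+i\alpha|=|Y-Jv|=|P^{-1}mP-v|\le6\eta .$$

Put $Y'=S^{\rm rev}YS=(PS)^{\rm rev}U(PS)$. Direct multiplication gives $U(i\bar\alpha)U=i\alpha$. With (9), this yields $|Y'+i\bar\alpha|\le6\eta+2\eta^2$. Both bounds are below $1/10$. $\square$

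*Proof of Theorem 3.* Take $\kappa=\sqrt{\delta/2}$ and the words $Y,Y'$ of Lemma 4. Let $U'=-Uj=b-aj$. This exchanges the roles of the two entries, and $J(U')=-i\alpha j$. Define the words

$$X(U)=i\,Y(U')\,ij,\qquad B(U)=X(U)\,Y'(U).$$

For every input with $ab\neq0$, Lemma 2 and cyclicity of $\operatorname{Re}$ give two exact identities:

$$\operatorname{Re}(X\,i\bar\alpha)=\operatorname{Re}\big(Y(U')J(U')\big)=0,\qquad \operatorname{Re}(JY')=0. \tag{12}$$

Suppose $\min(|a|,|b|)\ge\kappa$. There are two cases.

- If $|a|\le1/\sqrt2$, then (8) and the first identity give
$$|\operatorname{Re}B|=\big|\operatorname{Re}\big(X(Y'+i\bar\alpha)\big)\big|\le\tfrac1{10}.$$
- If $|b|\le1/\sqrt2$, then (8) applied to $U'$ gives $|Y(U')+i\beta|\le\frac1{10}$, that is, $|X-J|\le\frac1{10}$. The second identity gives
$$|\operatorname{Re}B|=\big|\operatorname{Re}\big((X-J)Y'\big)\big|\le\tfrac1{10}.$$

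In both cases $|B^2+1|=2|\operatorname{Re}B|\le1/5$. The upper-left entry of $B^2j$ therefore has modulus at most $1/5$, and Lemma 1 gives

$$|E_T(B^2j)-1|\le2\cdot5^{-T}.$$

For $T=\lceil\log_5(2/\varepsilon)\rceil$ this is at most $\varepsilon$. The word $E_T(B^2j)$ has depth $O(T/\kappa)$, and the excluded inputs have measure $2\kappa^2=\delta$. This proves (5). The lower bound is (4). $\square$

Thus the exponent observed in [4] is not inherent, and the optimal exponent is $2$.

The non-diagonal gates in $B$ are essential: no choice of phases in a sweep can beat $1/L$. To see this, let $V$ be a phase word of depth $L$, and vary $\arg a$ with $|a|$ and $b$ fixed. In $V_{00}$, the coefficient of $\alpha^L$ has modulus $|a|^L$, and that of $\alpha^{-L}$ vanishes. So $(\operatorname{Im}V_{00})^2$ has mean at least $|a|^{2L}/2$. Also $\operatorname{dist}(V)\ge|\operatorname{Im}V_{00}|$. The set $\{|a|^{2L}\ge1/2\}$ has measure at least $1/(2L)$, and therefore

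$$\mu\{\operatorname{dist}(V)>1/4\}\ge\frac{3}{32L}.$$

## Universality and approximation rates

Echoes confine the pinning to a small set, and outside that set the circuit is free to follow any target.

**Theorem 4 (Approximation rates).** *Let $N\ge2$, $\varepsilon>0$ and $1\le p<\infty$, and let $f$ be a continuous target. Constants may depend on $N,f,\varepsilon,p$.*

1. *We have $\Delta_L(f,\varepsilon)=O(L^{-1})$. In particular, $\bigcup_L\mathcal H_{\le L}$ is $L^p(\mu)$-dense in the set of all measurable targets.*
2. *If $N=2$, then $\Delta_L(f,\varepsilon)=O(L^{-2})$. If also $\min f>\varepsilon$ or $\max f<1-\varepsilon$, then*
$$\Delta_L(f,\varepsilon)=\Theta(L^{-2}). \tag{13}$$
3. *If $f$ is smooth with values in $(0,1)$, then $cL^{-(2N-2)/p}\le\mathcal E_{L,p}(f)\le L^{-1/p+o(1)}$ for some $c>0$. If also $N=2$, then*
$$\mathcal E_{L,p}(f)=L^{-2/p+o(1)}. \tag{14}$$

We first allow inverses. A *signed word* is a product of constant unitaries and letters $U^{\pm1}$, and its length is the number of letters. The next lemma makes the density argument of [6, Lemma 3] quantitative, using a Fourier expansion in the spirit of [13].

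**Lemma 5 (Approximation with inverses).** *Let $f$ be a smooth target with values in $(0,1)$, and let $\xi>0$. For $0<\tau<1$ there is a signed word $G$ of length $O(\tau^{-\xi})$ with $\big||G_{00}(U)|^2-f(U)\big|\le\tau$ for all $U$.*

*Proof.* Fix a large integer $q$. We use the following bound for Suzuki product formulas [14]. If $H_1,\dots,H_R$ are Hermitian with norms at most $\Lambda$, then $e^{i\sum H_l}$ is within $\tau$ of a product of $O_{q,\Lambda}(R^3\tau^{-1/q})$ factors $e^{itH_l}$. The list of pairs $(t,l)$ depends only on $q,\Lambda,R,\tau$.

Let $\sigma_y,\sigma_z$ be Pauli matrices on $\operatorname{span}(|0\rangle,|1\rangle)$, extended by zero. Let $(F_k)$ be an orthonormal basis of the traceless Hermitian matrices. The $D=(N^2-1)^2$ functions

$$x_{kl}(U)=\operatorname{tr}(F_kUF_lU^{-1})$$

embed $\mathrm{PU}(N)$ smoothly in $[-1,1]^D$.

The complexified adjoint representation is irreducible. By Burnside's theorem, the maps $H\mapsto gHg^{-1}$ therefore span all real-linear maps on traceless Hermitian matrices. Applying this to $H\mapsto\operatorname{tr}(F_kH)\sigma_z$, we find that $x_{kl}(U)\sigma_z$ is a fixed real linear combination of matrices $gUF_lU^{-1}g^{-1}$. Exponentials of these matrices are signed words of length two. By the product formula, $e^{\pm ix_{kl}\sigma_z/2}$ has a uniform $\tau'$-approximation by a signed word of length $O(\tau'^{-1/q})$.

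The function $\theta=\arccos\sqrt f$ is smooth, and $|\langle0|e^{i\theta\sigma_y}|0\rangle|^2=f$. Extend $\theta$ to a smooth function of $x\in\mathbb R^D$ that is $2\pi$-periodic in each variable. Truncate its Fourier series at $|\mathbf k|_\infty\le K=\lceil\tau^{-1/q}\rceil$. The uniform error is $O(\tau)$, and there remain $O(K^D)$ terms $c\cos\chi$, with bounded coefficients $c$ and with $\chi=\mathbf k\cdot x+\text{const}$.

Apply the product formula to the truncated $\theta\sigma_y$, using

$$2\cos\chi\;\sigma_y=e^{i\chi\sigma_z/2}\sigma_ye^{-i\chi\sigma_z/2}+e^{-i\chi\sigma_z/2}\sigma_ye^{i\chi\sigma_z/2}.$$

Each resulting exponential is a product of constants and $O(K)$ factors $e^{\pm ix_{kl}\sigma_z/2}$. In total there are $M_0=O(\tau^{-(3D+2)/q})$ such factors. Replace each by a signed word at accuracy $\tau/M_0$. The result is within $O(\tau)$ of $e^{i\theta\sigma_y}$ and has length $O(\tau^{-(6D+5)/q})$. Taking $q$ large and rescaling $\tau$ by a constant proves the lemma. $\square$

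*Proof of Theorem 4.* Put $\zeta=2$ if $N=2$ and $\zeta=1$ otherwise. By Theorem 3 and (2), there are $(\varepsilon',\delta)$-echoes of depth $O(\delta^{-1/\zeta}\log(2/\varepsilon'))$.

First let $f$ be smooth with values in $(0,1)$. Take $G$ from Lemma 5, of length $M$. Appending $UU^{-1}$ if necessary, we may assume that it contains the letter $U$. Choose a $(\tau/M,\delta)$-echo $V$ with $W_0=I$, and replace every $U^{-1}$ in $G$ by the word $V(U)U^{-1}$.

All replacements use the same echo, so they are all accurate outside a single set of measure at most $\delta$. Outside that set, the new word is within $\tau$ of $G$ up to phase. Its output $h$ therefore satisfies

$$\mu\{|h-f|>3\tau\}\le\delta\qquad\text{at depth}\qquad O\big(M\delta^{-1/\zeta}\log(2M/\tau)\big). \tag{15}$$

For the upper bounds in parts 1 and 2, we may assume $\varepsilon<1$. Approximate the continuous target uniformly within $\varepsilon/4$ by a smooth one with values in $(0,1)$, and fix $\tau=\varepsilon/4$. Then $M$ is a constant, and (15) allows $\delta=O(L^{-\zeta})$ at depth at most $L$. Density follows because continuous targets are $L^p$-dense among measurable ones.

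For the upper bounds in part 3, fix a small $\xi>0$ and take $\tau=L^{-2}$. Lemma 5 allows $M=O(L^{\xi})$. With $\delta=L^{-\zeta(1-2\xi)}$, the depth in (15) is at most $L$ for large $L$. Hence

$$\mathcal E_{L,p}(f)^p\le(3L^{-2})^p+L^{-\zeta(1-2\xi)},$$

and $\xi$ is arbitrary.

For the lower bounds, suppose $\min f>\varepsilon$. An output lying in $A=[0,\min f-\varepsilon)$ differs from $f$ by more than $\varepsilon$. Thus (3) gives $\Delta_L(f,\varepsilon)\ge cL^{-(2N-2)}$. The case $\max f<1-\varepsilon$ is the same with $A=(\max f+\varepsilon,1]$. Finally, $\mathcal E_{L,p}(f)^p\ge\varepsilon^p\Delta_L(f,\varepsilon)$, and in part 3 we may take $\varepsilon=\frac12\min f$. $\square$

The upper bounds hold for every fixed input distribution, with the same constants. Indeed, averaging over $g$ shows that some translate $V(gU)$ of an echo fails with probability at most $\delta$ under that distribution.

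For a qubit, range pinning therefore determines the approximation exponent. Every smooth target with values in $(0,1)$, even a constant, has optimal root-mean-square error $L^{-1+o(1)}$. As $p\to\infty$ the exponent in (14) tends to zero, in agreement with the uniform obstruction of [1].

We have not determined the exponents for $N\ge3$. There the optimal failure probability of an echo at fixed accuracy lies between orders $L^{-2}$ and $L^{-1}$. The proof of Theorem 3 does not extend directly, because Lemma 2 needs a conjugation that inverts $U$, and a generic unitary in higher dimension is not conjugate to its inverse, even up to phase.
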